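# A Short Proof of the Regret Lower Bounds for Locally Private Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the cost of privacy in online learning, we revisit the regret lower bounds of Zhou and Tan for Bayesian optimization under local differential privacy (LDP). We prove them by a short argument that treats the squared exponential and Matérn kernels together. The hard function is a Fejér kernel centered at a uniformly random point. Its integral bounds both what a learner earns by guessing and what it learns from private rewards. The proof needs no partition of the domain, no tail estimates, and no imported information-theoretic inequality. It also gives a polynomially stronger bound under the same assumptions, and a bound for bounded rewards.

## 1 Introduction

We consider a learner that seeks the maximum of an unknown function $f$ through $T$ noisy queries. In the frequentist form of Bayesian optimization (BO), the learner knows only that $f$ has bounded norm in a reproducing kernel Hilbert space (RKHS). Its performance is measured by cumulative regret.

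When the rewards come from people, they may be sensitive. In the LDP model, each reward is therefore randomized before the learner sees it. Zhou and Tan [14] studied BO in this model. Their Theorem 1 bounds from below the regret of every algorithm under every $\epsilon$-LDP mechanism, for the squared exponential (SE) and Matérn kernels. That theorem is our subject; we do not revisit their algorithms.

Their proof centers copies of a sign-changing bump on a grid and counts the queries in each cell. Since every bump leaks into the other cells, it needs a summability lemma from [12] for the cellwise maxima. It then combines a change-of-measure lemma, a cellwise decomposition of the Kullback–Leibler (KL) divergence, the privacy inequality of [7], Pinsker's inequality, and a KL estimate from [5]. It ends by solving an implicit equation for the height of the bump. We show that a nonnegative bump with a continuously distributed center allows a much more direct route.

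**Contributions.** (i) We prove Theorem 1 of [14] in full from two short lemmas. Beyond basic analysis, we quote only the spectral densities of the two kernels. (ii) Our statement holds for every horizon, with a constant that depends only on the dimension and the kernel. (iii) The same argument improves the exponent of $T$. For the SE kernel and finite variance, it gives $T^{3/4}$ in place of $T^{1/2}$. (iv) It also covers bounded rewards, the setting of the $\epsilon$-LDP algorithms in [14].

### 1.1 Related Work

In the non-private case, Scarlett, Bogunovic and Cevher [12] introduced band-limited bumps for BO lower bounds. We keep this idea and their way of estimating the RKHS norm. The comparison with an uninformative environment goes back to [1]. The two-point rewards come from [3], and were brought to BO in [5]. Cai and Scarlett [4] simplified the argument of [12], but retain the grid and, for the SE kernel, the summability lemma.

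The closest argument to ours is that of Ma and Scarlett [10], for general kernels and non-private Gaussian noise. They also avoid cells, by comparing the joint law of a random center and the history with its counterpart under the zero function. Their hard functions come from a regularized $D$-optimal design. To reach explicit rates on the cube, they use a finite approximation of the domain, a separate case for small effective dimension, and the information-gain estimates of [9]. Our explicit bump needs none of these steps. On the other hand, [10], like [8] on the sphere, obtains a better logarithmic factor for the SE kernel, which we do not pursue.

In the private case, the quadratic loss of information under LDP is due to Duchi, Jordan and Wainwright [7], and was applied to bandits in [2]. We derive the special case that we need in one line. Our change of measure is a linearized form of the Donsker–Varadhan inequality [6], also derived directly. The improved exponent in (iii) reflects the known rate for private heavy-tailed mean estimation [7]. Its finite-armed counterpart is due to Zhou and Zhang [15], who revised an earlier rate of [13]. To our knowledge, the randomly shifted Fejér kernel and the resulting proof are new in this setting.

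## 2 Problem Statement and Preliminaries

Let $\mathcal D=[0,1]^d$. In round $t$, the learner picks $x_t\in\mathcal D$ as a measurable function of a random seed $U$ and the earlier private rewards $\bar y_1,\dots,\bar y_{t-1}$. A reward $y_t$ with mean $f(x_t)$ is drawn from a distribution determined by $x_t$. The learner observes only $\bar y_t\sim Q(\cdot\mid y_t)$, where $Q$ is the privacy mechanism. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{\mathcal D}f-f(x_t)\Big).$$

**Definition 1 ($\epsilon$-LDP).** A Markov kernel $Q$ from $\mathbb R$ to a measurable space is $\epsilon$-LDP if $Q(E\mid y)\le e^\epsilon Q(E\mid y')$ for all inputs $y,y'$ and all measurable sets $E$.

Throughout, we write
$$\zeta=e^\epsilon-1,\qquad n=T\zeta^2,\qquad \ln_+u=\max\{\ln u,0\}.$$

**Reward Assumptions.** Given $\alpha\in(0,1]$ and $v>0$, the reward at every point of $\mathcal D$ must satisfy $\mathbb E|y|^{1+\alpha}\le v$. The same bound then holds for $y_t$ conditionally on $x_t$ and the past.

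**Regularity Assumptions.** We require $\|f\|_{\mathcal H}\le B$, where $\mathcal H$ is the RKHS on $\mathcal D$ of a kernel $k$. This is the SE or Matérn kernel with $k(x,x)=1$, length scale $l>0$ and, in the Matérn case, smoothness $\nu>0$. By [11, Section 4.2],
$$k(x,x')=\int_{\mathbb R^d}s(\|\xi\|_2)\,e^{2\pi i\xi\cdot(x-x')}\,d\xi,$$
where $s$ is the positive decreasing function
$$s_{\rm SE}(u)=(2\pi l^2)^{d/2}e^{-2\pi^2l^2u^2},\qquad s_{\text{Matérn}}(u)=c_{d,l,\nu}\Big(\frac{2\nu}{l^2}+4\pi^2u^2\Big)^{-\nu-d/2}.\tag{1}$$

We use one standard estimate. If $F$ is integrable and $\varphi(x)=\int F(\xi)e^{2\pi i\xi\cdot x}d\xi$ is real, then its restriction to $\mathcal D$ satisfies
$$\|\varphi\|_{\mathcal H}^2\le N^2:=\int\frac{|F(\xi)|^2}{s(\|\xi\|_2)}\,d\xi\tag{2}$$
whenever $N<\infty$. Indeed, Cauchy–Schwarz gives $|\sum_j\lambda_j\varphi(u_j)|\le N\|\sum_j\lambda_jk(u_j,\cdot)\|_{\mathcal H}$ for all finite families $\lambda_j\in\mathbb R$, $u_j\in\mathcal D$. Hence $k(u,\cdot)\mapsto\varphi(u)$ extends to a linear functional of norm at most $N$, and its Riesz representer is $\varphi$.

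## 3 Lower Bounds

In this section we state the theorem of Zhou and Tan in a form valid for all parameter values, followed by two further bounds.

**Theorem 1.** *Fix $d$ and $k\in\{k_{\rm SE},k_{\text{Matérn}}\}$. There is a constant $c>0$, depending only on $d$ and $k$, with the following property. Let $B,\epsilon,v>0$, $\alpha\in(0,1]$ and $T\ge1$. For every learning algorithm and every $\epsilon$-LDP mechanism, there are a function $f$ with $\|f\|_{\mathcal H}\le B$ and rewards with mean $f$ and $\mathbb E|y|^{1+\alpha}\le v$ such that*
$$\mathbb E[R_T]\ge c\min\big\{\Lambda,\ BT,\ v^{\frac1{1+\alpha}}T\big\}.$$

- *If $k=k_{\rm SE}$, then*
$$\Lambda=v^{\frac1{1+\alpha}}\,T^{\frac1{1+\alpha}}\,\zeta^{-\frac{2\alpha}{1+\alpha}}\Big(\ln_+\frac{B^{(1+\alpha)/\alpha}\,T\zeta^2}{v^{1/\alpha}}\Big)^{\frac{d\alpha}{2+2\alpha}}.$$
- *If $k=k_{\text{Matérn}}$, then, with $q=\nu(1+\alpha)+d\alpha$,*
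$$\Lambda=v^{\nu/q}\,T^{(\nu+d\alpha)/q}\,\zeta^{-2\alpha\nu/q}\,B^{d\alpha/q}.$$

**Remark 1.** The two values of $\Lambda$ are exactly the rates in [14, Theorem 1]. The Matérn exponent of $\zeta$ is written there as $-\frac{2\alpha}{1+\alpha}+\frac{2d\alpha^2}{(1+\alpha)q}$, which equals $-2\alpha\nu/q$. With the other parameters fixed, $\Lambda=o(T)$, so $\mathbb E[R_T]=\Omega(\Lambda)$. The other two terms in the minimum replace the largeness conditions on $T\zeta^2$ in the original proof. They cannot be dropped, because every admissible $f$ satisfies $|f|\le\min\{B,v^{1/(1+\alpha)}\}$.

*Proof Sketch of Theorem 1.* Take a bump $g$ with $0\le g\le g(0)=1$ and a uniformly random center $z\in\mathcal D$. Let the reward at $x$ be $h/p$ with probability $p\,g(x-z)$, and zero otherwise. The regret is $hT(1-S)$, where $S$ is the average of $g(x_t-z)$ over the rounds.

If all raw rewards were zero, the queries would be independent of $z$, and $S$ would have mean at most $\int g$. Expanding the likelihood ratio of the private rewards shows that, with the true rewards,
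$$\mathbb E[S]\le 2(1+p^2n)\int g.$$
It remains to make $\int g$ small while keeping the RKHS norm under control, and the Fejér kernel does this explicitly. Appendix A contains the complete proof. ∎

To state the further bounds, define for $b\in(0,\frac12]$ and $\sigma>0$
$$\Lambda_b(\sigma)=\begin{cases}\sigma Tn^{-b}\Big(\ln_+\big(n(B/\sigma)^{1/b}\big)\Big)^{db/2},&k=k_{\rm SE},\\[4pt] T\,B^{\frac{db}{\nu+db}}\,(\sigma n^{-b})^{\frac{\nu}{\nu+db}},&k=k_{\text{Matérn}}.\end{cases}\tag{3}$$

**Theorem 2.** *In the setting of Theorem 1, the instance can be chosen so that*
$$\mathbb E[R_T]\ge c\min\{\Lambda_b(\sigma),\ BT,\ \sigma T\}\tag{4}$$
*in each of the following cases.*

1. *The rewards satisfy $\mathbb E|y|^{1+\alpha}\le v$, with $\sigma=v^{1/(1+\alpha)}$ and $b=\frac{\alpha}{2(1+\alpha)}$.*
2. *The rewards lie in $[0,R]$ for a given $R>0$, with $\sigma=R$ and $b=\frac12$. Here the mechanism need only be $\epsilon$-LDP on inputs in $[0,R]$.*

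**Remark 2.** For $\alpha=1$, the first case raises the power of $T$ from $\frac12$ to $\frac34$ for the SE kernel, and from $\frac{\nu+d}{2\nu+d}$ to $\frac{3\nu+d}{4\nu+d}$ for the Matérn kernel. This does not conflict with the $\epsilon$-LDP upper bounds of [14], which assume bounded noise. The second case is the one that applies to those algorithms. It gives the rates of Theorem 1 with $\alpha=1$ and $v=R^2$, using noise bounded by $R$.

## 4 Conclusion

We obtained the regret lower bounds for locally private BO from one explicit bump and one likelihood-ratio calculation. The same calculation shows that the original rates can be improved under a moment condition, and that the finite-variance rates already hold for bounded rewards.

## A Proof of Theorem 1

### A.1 Construction of the bump

**Lemma 1.** *There are constants $C\ge1$ and $\kappa>0$, depending only on $d$ and $k$, with the following property. For every real $m\ge1$, there is a continuous $g:\mathbb R^d\to[0,1]$ such that*
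$$g(0)=1,\qquad \int_{\mathbb R^d} g\le\frac1{8m^d},\qquad \|g(\cdot-z)\|_{\mathcal H}\le C\rho(m)\quad\text{for all }z\in\mathcal D,$$
*where $\rho(m)=e^{\kappa(m^2-1)}$ for $k_{\rm SE}$ and $\rho(m)=m^\nu$ for $k_{\text{Matérn}}$.*

*Proof.* Put $w=8m$ and take the Fejér kernel
$$g(x)=\prod_{j=1}^d\Big(\frac{\sin\pi wx_j}{\pi wx_j}\Big)^2=\int G(\xi)e^{2\pi i\xi\cdot x}d\xi,\qquad G(\xi)=w^{-d}\prod_{j=1}^d\Big(1-\frac{|\xi_j|}{w}\Big)_+.$$
Then $0\le g\le g(0)=1$, and $\int g=G(0)=w^{-d}\le1/(8m^d)$.

The function $G$ is a probability density, is at most $w^{-d}$, and vanishes for $\|\xi\|_2>w\sqrt d$. Shifting $g$ multiplies $G$ by a factor of modulus one. Hence (2) gives
$$\|g(\cdot-z)\|_{\mathcal H}^2\le\frac{w^{-d}}{s(w\sqrt d)}.$$
Set $\kappa=64\pi^2l^2d$. By (1), the right side is at most a constant times $e^{2\kappa m^2}$ for $k_{\rm SE}$, and at most a constant times $m^{2\nu}$ for $k_{\text{Matérn}}$. ∎

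### A.2 Construction of the rewards

Put $a=\frac{\alpha}{1+\alpha}$ and $\sigma=v^{1/(1+\alpha)}$. Fix $m\ge1$, to be chosen in Section A.4, and let $g$ be given by Lemma 1. Set
$$p=\min\Big\{\frac12,\sqrt{\frac{m^d}{n}}\Big\},\qquad h=\min\Big\{\frac{B}{C\rho(m)},\ \sigma p^a\Big\}.\tag{5}$$
For $z\in\mathcal D$, *instance $z$* has the following reward at $x$:
$$y=\begin{cases}h/p&\text{with probability }p\,g(x-z),\\0&\text{otherwise.}\end{cases}$$
The mean reward $f_z=h\,g(\cdot-z)$ has maximum $f_z(z)=h$. Every instance is admissible, since (5) gives
$$\|f_z\|_{\mathcal H}\le B,\qquad \mathbb E|y|^{1+\alpha}\le h^{1+\alpha}p^{-\alpha}\le v.$$
Moreover, $1+p^2n\le2m^d$, so
$$(1+p^2n)\int g\le\frac14.\tag{6}$$

### A.3 Analysis of the expected regret

**Lemma 2.** *For every algorithm and every $\epsilon$-LDP mechanism, some instance $z\in\mathcal D$ has expected regret at least $hT/2$.*

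*Proof.* Let $Q_0=Q(\cdot\mid0)$. By Definition 1, $Q(\cdot\mid h/p)$ has a density $1+\psi$ with respect to $Q_0$ that takes values in $[e^{-\epsilon},e^\epsilon]$. Thus
$$\psi\ge-1,\qquad|\psi|\le\zeta,\qquad\int\psi\,dQ_0=0.\tag{7}$$
In instance $z$, the private reward at $x$ is drawn from a mixture of these two laws. Its density with respect to $Q_0$ is $1+p\,g(x-z)\psi$.

Draw $z$ uniformly from $\mathcal D$, independently of $U$. Let $\mathbb P$ be the law of $(z,U,\bar y_1,\dots,\bar y_T)$ when the algorithm runs on instance $z$. Let $\mathbb P_0$ be the law when all raw rewards are zero instead. Under $\mathbb P_0$, these variables are independent and $\bar y_t\sim Q_0$. Write
$$g_t=g(x_t-z),\qquad S=\frac1T\sum_{t=1}^Tg_t\in[0,1].$$
Multiplying the conditional densities gives
$$L:=\frac{d\mathbb P}{d\mathbb P_0}=\prod_{t=1}^T\big(1+p\,g_t\,\psi(\bar y_t)\big).$$

Under $\mathbb P_0$, the center $z$ is independent of every $x_t$. Integrating over $z$ first yields
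$$\mathbb E_0[S]\le\int g.\tag{8}$$
Next,
$$\mathbb E_0[\ln L]\overset{(a)}{\ge}\sum_{t=1}^T\mathbb E_0\big[p\,g_t\psi(\bar y_t)-p^2g_t^2\psi(\bar y_t)^2\big]\overset{(b)}{\ge}-p^2n\,\mathbb E_0[S].\tag{9}$$
Here (a) uses $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$, which applies because $p\le\frac12$ and $\psi\ge-1$. In (b), the linear terms vanish by (7), since $\bar y_t$ is independent of $g_t$ under $\mathbb P_0$. The quadratic terms satisfy $g_t^2\psi^2\le\zeta^2g_t$.

Finally,
$$1-\tfrac12\mathbb E[S]\overset{(c)}{\ge}\mathbb E[e^{-S}]=\mathbb E_0[e^{\ln L-S}]\overset{(d)}{\ge}1+\mathbb E_0[\ln L-S]\overset{(e)}{\ge}1-(1+p^2n)\int g,$$
where (c) uses $e^{-u}\le1-u/2$ on $[0,1]$, (d) uses $e^u\ge1+u$, and (e) uses (8) and (9).

By (6), $\mathbb E[S]\le\frac12$. Since $R_T=hT(1-S)$, the expected regret averaged over $z$ is at least $hT/2$. Hence so is the expected regret for some $z$. ∎

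### A.4 Choice of the bandwidth

Fix $b\in[\frac a2,\frac12]$. Theorem 1 needs only $b=a$, but Theorem 2 uses the same calculation. By (5),
$$p^a\ge\tfrac12\min\{1,(m^d/n)^{a/2}\}\ge\tfrac12\min\{1,(m^d/n)^b\}.$$
Put $r=Bn^b/\sigma$. For every $m\ge1$, Lemma 2 now gives an instance with
$$\mathbb E[R_T]\ge\frac{T}{4C}\min\Big\{\sigma,\ \frac{B}{\rho(m)},\ \frac{B\,m^{db}}{r}\Big\}.\tag{10}$$

If $r\le1$, take $m=1$. The minimum is then $\min\{\sigma,B\}$, so (4) holds.

If $r>1$, we choose $m\ge1$ with $\rho(m)m^{db}\le r$. The middle term in (10) is then at least the last one, and it remains to compare $TBm^{db}/r=\sigma Tn^{-b}m^{db}$ with (3).

- For $k_{\rm SE}$, take $m^2=1+\frac{\ln r}{\kappa+d}$. Since $m^b\le m^2\le e^{m^2-1}$, we have $\rho(m)m^{db}\le e^{(\kappa+d)(m^2-1)}=r$. Using $\ln r=b\ln\big(n(B/\sigma)^{1/b}\big)$ and $b^b\ge1/e$, we get
$$\sigma Tn^{-b}m^{db}\ge\Big(\frac b{\kappa+d}\Big)^{db/2}\Lambda_b(\sigma)\ge\big(e(\kappa+d)\big)^{-d/2}\Lambda_b(\sigma).$$
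- For $k_{\text{Matérn}}$, take $m=r^{1/(\nu+db)}$. Then $\rho(m)m^{db}=r$ and $\sigma Tn^{-b}m^{db}=\Lambda_b(\sigma)$.

Thus (4) holds in all cases, with $c=\big(e(\kappa+d)\big)^{-d/2}/(4C)$. Substituting $b=\frac\alpha{1+\alpha}$, $\sigma=v^{1/(1+\alpha)}$ and $n=T\zeta^2$ into (3) gives $\Lambda_b(\sigma)=\Lambda$ for both kernels. This proves Theorem 1. ∎

## B Proof of Theorem 2

The first case is Section A.4 with $b=a/2$.

For the second case, use $a=1$ and $\sigma=R$ in (5). Then $h/p\le R$, so all rewards lie in $[0,R]$. The norm bound and (6) are unchanged, and Lemma 2 uses privacy only for the inputs $0$ and $h/p$. Section A.4 with $b=\frac12$ gives (4). ∎
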